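# The Worst-Case Cost of Freezing the Support in Conformalized Threshold Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction with a thresholded estimator should reselect the variables for every candidate response. A common shortcut selects them once and refits only the coefficients. We determine the worst-case cost of this shortcut for debiased threshold ridge regression with $n$ observations and $p$ features. Consider Gaussian linear models with arbitrary design and a ridge penalty at most the noise level. If the support is selected on the training data, the worst-case loss of coverage has exact order $\min(1,p/\sqrt n)$, for miscoverage levels below $1/2$ and $n,p$ above fixed constants. When $p/\sqrt n\to\infty$, there are collinear designs on which coverage tends to zero although the fitted model is consistent. A band that never refits loses only $O(\sqrt{p/n})$, so partial conformalization can be much worse than none. For arbitrary i.i.d. data we bound the loss by $12p^2/\sqrt n$. If selection instead includes the test point with a zero response, coverage can be exponentially small with a fixed number of orthogonal features.

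## 1 Introduction

The paper *Conformal Prediction with Model-Aware Debiasing* (henceforth CPMD) conformalizes a bias-corrected threshold ridge estimator. Its efficiency theorems assume a gap between the coefficients and the threshold (its Assumption B6). It states that marginal coverage survives when such assumptions fail. This is correct if the selected set is recomputed for each candidate response. However, Algorithm 1 of CPMD computes that set once per test point, which makes the residuals affine in the candidate response and the band easy to compute. The $n+1$ observations are then treated asymmetrically, and the conformal guarantee does not apply.

We ask how much coverage can be guaranteed for this shortcut without a gap condition. One might expect it to be harmless whenever $p\ll n$, because both of its neighbors are. Refitting everything loses no coverage, and refitting nothing loses $O(\sqrt{p/n})$. The expectation is wrong: in the worst case the shortcut fails at $p\asymp\sqrt n$.

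Our contributions are the following.

- **Guarantees without a gap.** Selecting on the training data costs $O(p/\sqrt n)$ for every design, provided the response has bounded conditional density and variance and the ridge approximation error is bounded. For arbitrary i.i.d. data it costs at most $12p^2/\sqrt n$.

- **A matching lower bound.** The rate $p/\sqrt n$ is attained by Gaussian linear models with collinear designs, for $\alpha<1/2$ and $n,p$ above constants. When $p\gg\sqrt n$, coverage can tend to zero while the estimator is consistent.

- **Failure of zero imputation.** If selection uses the test covariate with response zero, then $\lceil2/\alpha\rceil$ orthogonal features suffice to make coverage exponentially small.

### 1.1 Related works

Freezing an active set goes back to Hebiri (2010), who did so for the Lasso without a coverage guarantee. Lei (2019) computed the exact Lasso conformal set. Ndiaye (2022) and Amann (2025) justify shortcuts to full conformal prediction under stability assumptions, which Liang & Barber (2025) also use for training-conditional coverage. Bhattacharyya, Zhang & Barber (2026) note that such approximations can fail in unstable regimes, and modify them to obtain coverage $1-2\alpha$. We study the unmodified shortcut and prove the stability it needs. We know of no earlier worst-case rate for it.

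Choosing among $K$ pretrained conformal methods on the calibration data costs $O(\sqrt{\log K/n})$ (Yang & Kuchibhotla, 2025). With $K=2^p$ supports this suggests the rate $\sqrt{p/n}$. Our lower bound shows that the analogy breaks once the coefficients are refitted. The mechanism is related to the search degrees of freedom of Tibshirani (2015): differentiating a thresholded fit at a fixed support ignores its jumps. The debiasing step comes from Zhang & Politis (2022).

Our assumption-free bound uses the average sensitivity of polynomial threshold functions, studied by Gotsman & Linial (1994) and Kane (2014). The $O(d\sqrt n)$ estimate in Lemma 2 and its operator proof are not ours. We recall them from a 2026 OpenAI preprint, and include a complete proof because that attribution is from memory.

### 1.2 Organization

Section 2 defines the bands. Section 3 states the results, and Section 4 constructs the worst-case designs. Section 5 discusses what remains open. Lemmas are in Appendix A and proofs of the theorems in Appendix B.

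## 2 Preliminaries

### 2.1 Notation

Let $Z_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$. The training sample is $D_n=(Z_1,\dots,Z_n)$ and the test point is $Z_{n+1}$. The level $\alpha\in(0,1)$, ridge parameter $h>0$ and threshold $a>0$ are nonrandom. For a sample $D$, put

$$G_D=hI+\sum_{(x,y)\in D}xx^\top,\qquad \hat\theta(D)=G_D^{-1}\sum_{(x,y)\in D}xy,\qquad S(D)=\{j:|\hat\theta_j(D)|>a\}.$$

Let $\Pi_S$ set the coordinates outside $S$ to zero. The debiased estimator with support $S$ is

$$\tilde\theta(D,S)=(I+hG_D^{-1})\,\Pi_S\,\hat\theta(D).$$

With $S=S(D)$, its absolute residuals are the scores in equation (9) of CPMD. The theorems of CPMD concern these scores, and we use them throughout. Its Algorithm 1 prints a signed variant.

We use three nested conditions.

**C1** The observations $Z_1,\dots,Z_{n+1}$ are i.i.d.

**C2** C1 holds and, given $X$, the response has variance at most $\sigma^2$ and a density bounded by $L/\sigma$. With $\mu(X)=E(Y\mid X)$, we then write

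$$B^2=\sigma^{-2}\inf_\beta\left\{E(\mu(X)-X^\top\beta)^2+h\|\beta\|^2/n\right\}.$$

**C3** C1 holds with $Y=X^\top\beta+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $X$ and $h\|\beta\|^2\le n\sigma^2$.

None of these restricts the law of $X$. Condition C3 implies C2 with $L=(2\pi)^{-1/2}$ and $B\le1$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 2.2 Conformal prediction

Given a sample $D$ of size $n+1$ and a support $S$, let $R_i=|y_i-x_i^\top\tilde\theta(D,S)|$. We say that $S$ *rejects* index $i$ if

$$\#\{k\le n+1:R_k\ge R_i\}\le\alpha(n+1).$$

Any $S$ rejects at most $\alpha(n+1)$ indices.

Let $D^y$ be $D_n$ with $(X_{n+1},y)$ appended. The *exact band* contains $y$ when $S(D^y)$ does not reject $n+1$ in $D^y$. The *plug-in band* does not refit. It is centered at $X_{n+1}^\top\tilde\theta(D_n,S(D_n))$, and its radius is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest absolute training residual (infinite if this rank exceeds $n$).

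**Proposition 1** (standard). *Under C1, the exact band has coverage at least $1-\alpha$. The plug-in band has coverage at least $1-\alpha-C\sqrt{p/n}$ for an absolute constant $C$.*

The first claim is the usual conformal guarantee (Vovk et al., 2005). For the second, the sets $\{(x,y):|y-x^\top\theta|\le r\}$ have VC dimension $O(p)$. Over a class of VC dimension $V$, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/n})$ (Vershynin, 2018, Section 8.3).

## 3 Conformal prediction with a frozen support

Algorithm 1 of CPMD selects variables before the candidate response varies, and does not specify how the missing response enters that step. The first natural reading leaves the test point out.

---

**Algorithm 1** Frozen-support band

**Input:** $D_n$, $X_{n+1}$, $\alpha$, $h$, $a$.

1. Compute $\hat S=S(D_n)$.
2. For each candidate $y$, compute the scores from $\tilde\theta(D^y,\hat S)$.
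3. **Return** $\hat C_{\rm fr}=\{y:\hat S\text{ does not reject }n+1\text{ in }D^y\}$.

---

Imputing the ridge prediction for the missing response gives the same band, since it leaves $\hat\theta$ unchanged. Define the coverage loss

$$\Delta=1-\alpha-P(Y_{n+1}\in\hat C_{\rm fr}).$$

### 3.1 Coverage guarantees

**Theorem 1.** *Under C2, for all $n,p,h,a$,*

$$\Delta\le\{4+16L(2+B)\}\,\frac{p}{\sqrt n}.$$

No gap, sparsity or eigenvalue condition is needed. The selected set may stay random as $n$ grows. The proof shows only that one more observation rarely changes it.

The second guarantee covers discrete and heavy-tailed data as well.

**Theorem 2.** *Under C1 alone, $\Delta\le12p^2/\sqrt n$. More generally, suppose $\hat S$ is determined by which of $r$ fixed polynomials of degree at most $d$ are positive at a vector of sums $\sum_{i\le n}\varphi(Z_i)$. Then $\Delta\le6rd/\sqrt n$.*

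Both proofs apply to any score that treats the $n+1$ observations symmetrically once the support is given.

### 3.2 Limits of the guarantees

**Theorem 3.** *Let $\alpha\in(0,1/2)$. There are constants $c,n_0,p_0>0$, depending only on $\alpha$, such that for all $n\ge n_0$, $p\ge p_0$, $h>0$ and $a>0$,*

$$c\min\left(1,\frac p{\sqrt n}\right)\le\sup_{P\text{ satisfying C3}}\Delta\le24\min\left(1,\frac p{\sqrt n}\right).$$

Thus, for $\alpha<1/2$, the frozen band is asymptotically valid uniformly over C3 if and only if $p=o(\sqrt n)$. Combining Theorems 2 and 3, for each fixed $p\ge p_0$ the worst-case loss over all i.i.d. laws has exact order $n^{-1/2}$.

Beyond $\sqrt n$ the failure can be complete, even when the estimator predicts well.

**Theorem 4.** *Let $\alpha\in(0,1)$ and $p_n/\sqrt n\to\infty$, with arbitrary $h_n,a_n>0$. There are laws satisfying C3, with parameters $\beta_n$ and $\sigma_n$, under which*

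$$P(Y_{n+1}\in\hat C_{\rm fr})\to0\qquad\text{and}\qquad \frac{X_{n+1}^\top\{\tilde\theta(D_n,\hat S)-\beta_n\}}{\sigma_n}\xrightarrow{P}0.$$

For $\sqrt n\ll p\ll n$, both bands in Proposition 1 are asymptotically valid for every law, while the band between them can have vanishing coverage.

The second natural reading of the CPMD algorithm selects with a zero in place of the missing response, as that algorithm does when forming its residual vector. Let $\hat C_0$ be Algorithm 1 with $\hat S=S(D^0)$.

**Theorem 5.** *Let $\alpha\in(0,1)$, $p\ge\lceil2/\alpha\rceil$, $n\ge4/\alpha$ and $h,a>0$. The infimum of $P(Y_{n+1}\in\hat C_0)$ over laws satisfying C3 with orthogonal features is at most $e^{-\alpha n/24}$.*

## 4 The worst-case designs

We build designs in which many estimated coefficients move together, while their true values form an arithmetic progression. As the sample mean of the noise moves, these coefficients pass one at a time through the interval that thresholding removes. The fitted value is then a sawtooth function of that mean, with small height and steep negative slope. Freezing the support extends one tooth as a straight line. The test response therefore pushes its own fitted value away from itself.

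Fix integers $K,m\ge1$ with $K(m+1)\le p$, and numbers $b\in(0,1]$, $t\ge2$, $M\ge1$. Put

$$c_0=\frac t{mt-1},\qquad \eta=\frac{3Km\log n}{n},$$

and assume $\eta<1$. Use $K$ blocks of coordinates, with basis vectors $e_{k,0},\dots,e_{k,m}$ in block $k$. All remaining features are zero. The covariate has one of the following types:

- *common:* $v_k=\sum_{j=0}^m e_{k,j}$, with probability $(1-\eta)/K$ for each $k$;
- *rare:* $M(e_{k,j}+c_0e_{k,0})$, with probability $3\log n/n$ for each $k$ and each $1\le j\le m$.

The noise is $N(0,1)$, and

$$\beta_{k,0}=M,\qquad \beta_{k,j}=b(2j-m-1)\quad(1\le j\le m).$$

Other coefficients are zero. We run Algorithm 1 with threshold $b$ and ridge parameter $h/M^4$.

This is equivalent to an instance with the prescribed $(h,a)$. To see this, multiply the covariates by $M^2$ and the responses by $\sigma=aM^2/b$. The threshold becomes $a$, the ridge parameter becomes $h$, and all scores are multiplied by $\sigma$. In the rescaled model $h\|\beta\|^2/\sigma^2=O(M^{-2})$, so C3 holds for large $M$. Lemma 3 computes the residuals as $M\to\infty$.

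## 5 Conclusion

Without a gap condition, selecting once on the training data is uniformly safe for Gaussian linear models (C3, $\alpha<1/2$) exactly when $p=o(\sqrt n)$. Selecting with a zero imputed response is unsafe even in fixed dimension. Recomputing the support for each candidate avoids both problems.

The examples depend on $n$ and violate the gap condition of CPMD, so they do not contradict its efficiency theorems. Those for Theorems 3 and 4 are strongly collinear, and we claim no such lower bound for well-conditioned designs. Over all i.i.d. laws we have not determined the dependence on $p$. Up to constants and truncation at one, the worst-case loss lies between $p/\sqrt n$ and $p^2/\sqrt n$.

## References

Amann, N. (2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.

Bhattacharyya, A., Zhang, B. & Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

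CPMD. *Conformal Prediction with Model-Aware Debiasing.* Manuscript.

Gotsman, C. & Linial, N. (1994). Spectral properties of threshold functions. *Combinatorica* 14.

Hebiri, M. (2010). Sparse conformal predictors. *Statistics and Computing* 20.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity* 23.

Lei, J. (2019). Fast exact conformalization of the lasso using piecewise linear homotopy. *Biometrika* 106.

Liang, R. & Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.

OpenAI (2026). Preprint on the average sensitivity of polynomial threshold functions. Cited from memory.

Rudelson, M. & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.

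Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica* 25.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Vovk, V., Gammerman, A. & Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.

Yang, Y. & Kuchibhotla, A. K. (2025). Selection and aggregation of conformal prediction sets. *JASA* 120.

Zhang, Y. & Politis, D. N. (2022). Ridge regression revisited: debiasing, thresholding and bootstrap. *Annals of Statistics* 50.

## A Lemmas and proofs

**Lemma 1.** *Under C1, for any selection rule $S$ that ignores the order of the observations,*

$$\Delta\le P\{S(D_n)\ne S(Z_1,\dots,Z_{n+1})\}\qquad\text{and}\qquad\Delta\le P\{S(D_n)\ne S(Z_2,\dots,Z_{n+1})\}.$$

*Proof.* Evaluate all scores on the true $n+1$ observations. By exchangeability, $S(Z_1,\dots,Z_{n+1})$ rejects $n+1$ with probability at most $\alpha$. This gives the first bound.

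Let $S_i$ be the support selected without $Z_i$. Exchangeability also gives

$$\frac1{n+1}\sum_iP(S_i\text{ rejects }n+1)=\frac1{(n+1)^2}\sum_{i,k}P(S_i\text{ rejects }k)\le\alpha.$$

Replacing $S_i$ by $S_{n+1}=S(D_n)$ changes each term on the left by at most $P(S_1\ne S_{n+1})$. This gives the second bound. ∎

**Lemma 2** (see Section 1.1 for attribution). *Let $Q$ be a real polynomial of degree at most $d$, and let $w$ be uniform on $\{-1,1\}^n$. Let $w^i$ be $w$ with coordinate $i$ flipped. Then*

$$\mathcal I:=\sum_{i=1}^nP\big(1\{Q(w)>0\}\ne1\{Q(w^i)>0\}\big)\le6d\sqrt n.$$

*Proof.* After subtracting a small positive constant, we may assume that $Q$ has no zeros on the cube. Consider functions on the cube with the standard inner product. For a matrix $A$ indexed by the cube, put $\|A\|_2^2=2^{-n}\sum_{x,y}A_{xy}^2$.

Let $V_k=\{|Q|^{1/2}g:\deg g\le k\}$, with $V_{-1}=\{0\}$. Let $E_k$ be the orthogonal projector onto $V_k\cap V_{k-1}^\perp$, which has rank $\binom nk$. Define

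$$T=\sum_k(k-n/2)E_k,\qquad m_r=2^{-n}\sum_{\operatorname{dist}(x,y)=r}T_{xy}^2,$$

where dist is Hamming distance. Then $\sum_rm_r=\|T\|_2^2=n/4$.

*Step 1: the entries of $T$.* Let $W_i$ be multiplication by $w_i$. It is symmetric and maps $V_k$ into $V_{k+1}$. Hence $W_i=W_i'+U+U^\top$, where $W_i'=\sum_kE_kW_iE_k$ and $U=\sum_kE_{k+1}W_iE_k$. The matrix

$$e^{\mathrm isT}W_ie^{-\mathrm isT}=W_i'+e^{\mathrm is}U+e^{-\mathrm is}U^\top$$

is unitary for real $s$. Subtracting its values at $s=\pm\pi/2$ shows that $TW_i-W_iT=U-U^\top$ has operator norm at most one.

This commutator has entries $T_{xy}(y_i-x_i)$. Therefore $|T_{xy}|\le1/2$ for $x\ne y$. Summing the squared $\|\cdot\|_2$ norms over $i$ gives $\sum_rrm_r\le n/4=\sum_rm_r$. Thus $\sum_{r\ge2}m_r\le m_0$, and

$$m_1\ge n/4-2m_0.\tag{1}$$

*Step 2: approximate anticommutation.* Let $J$ be multiplication by $J_w=\operatorname{sign}Q(w)\prod_iw_i$. The product $\prod_iw_i$ is orthogonal to all polynomials of degree below $n$. Hence $E_kJE_l=0$ whenever $k+l+d<n$.

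The numbers $\|E_kJE_l\|_2^2$ define a joint law for $(k,l)$ with two Binomial$(n,1/2)$ marginals. Under this law, $A=k-n/2$ and $A'=n/2-l$ have the same distribution, and $A-A'\ge-d$. Moreover,

$$\|TJ+JT\|_2^2=E(A-A')^2.$$

Put $\psi(x)=x|x|$. If $A\ge A'$, then $(A-A')^2\le2\{\psi(A)-\psi(A')\}$. If $A<A'$, then both $(A-A')^2$ and $\psi(A')-\psi(A)$ are at most $d(|A|+|A'|)$. Since $E\psi(A)=E\psi(A')$ and $E(|A|+|A'|)\le\sqrt n$, we obtain $E(A-A')^2\le3d\sqrt n$.

*Step 3: counting edges.* Let $m_*$ be the part of $m_1$ carried by edges along which $Q$ changes sign. On these edges and on the diagonal, $J_x=J_y$. The entries of $TJ+JT$ are $T_{xy}(J_x+J_y)$, so $4(m_0+m_*)\le3d\sqrt n$.

On the other edges $T_{xy}^2\le1/4$, so $m_1-m_*\le(n-\mathcal I)/4$. Together with (1), this gives $\mathcal I\le8m_0+4m_*\le6d\sqrt n$. ∎

For the next lemma, use the construction of Section 4 and keep the types and noises fixed as $M$ varies. Let $\mathcal E$ be the event that every type occurs in training. Let $N_{\rm rare}$ count the rare training points. Let $N_k$ count the common training points of block $k$, and let $\bar\epsilon_k$ be their mean noise. Call block $k$ *active* if $|\bar\epsilon_k|<mb/t$.

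**Lemma 3.** *There are numbers $g_k\in[-b,b]$ and $\kappa_k$, determined by the training data, with*

$$\kappa_k=\frac{t-1}{N_k+1}\ \text{ for active blocks},\qquad g_k=0,\ \ \kappa_k=-\frac1{N_k+1}\ \text{ otherwise},$$

*such that the following holds almost surely on $\mathcal E$ as $M\to\infty$. The prediction error of the training fit at $v_k$ tends to $\bar\epsilon_k-g_k$. If $X_{n+1}=v_k$ and $z=\epsilon_{n+1}-\bar\epsilon_k$, the signed residuals of the frozen refit tend to*

$$z+g_k+\kappa_kz$$

*at the test point, and to*

$$\epsilon_i-\bar\epsilon_l+g_l+\kappa_kz\,1\{l=k\}$$

*at a common training point of block $l$.*

*Let $N_\ge$ count the common training points whose limiting score is at least that of the test point. Then*

$$\liminf_{M\to\infty}P(Y_{n+1}\notin\hat C_{\rm fr})\ge P\{\mathcal E,\ X_{n+1}\text{ common},\ 1+N_{\rm rare}+N_\ge\le\alpha(n+1)\}.\tag{2}$$

*Proof.* The $m+1$ types in a block are linearly independent, because $1-mc_0=-1/(mt-1)\ne0$. On $\mathcal E$, least squares therefore reproduces the mean response of each type. Its error $\delta$ solves

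$$\sum_{j=0}^m\delta_{k,j}=\bar\epsilon_k,\qquad\delta_{k,j}+c_0\delta_{k,0}=O(1/M)\quad(j\ge1).$$

Hence $\delta_{k,0}\to(1-mt)\bar\epsilon_k$ and $\delta_{k,j}\to t\bar\epsilon_k$ for $j\ge1$.

On the coordinates in use, the smallest eigenvalue of the Gram matrix is bounded below uniformly in $M\ge1$, and the coefficients are $O(M)$. The penalty $h/M^4$ and the debiasing factor thus change the coefficients by $O(M^{-3})$. The same statements hold for the augmented sample.

For large $M$, coordinate $(k,0)$ is selected. Apart from boundary cases of probability zero, coordinate $(k,j)$ with $j\ge1$ is dropped exactly when $|\beta_{k,j}+t\bar\epsilon_k|<b$. These windows tile the range $|t\bar\epsilon_k|<mb$. So an active block drops exactly one coordinate, and an inactive block drops none. For an active block, set $g_k=\beta_{k,j}+t\bar\epsilon_k$, where $j$ is the dropped coordinate.

The fitted value at $v_k$ is the least-squares fit minus the dropped coefficient, up to $o(1)$. Adding the test point moves $\bar\epsilon_k$ by $z/(N_k+1)$ and moves the dropped coefficient by $t$ times as much. This gives the stated limits.

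On the event in (2), the test point is rejected for all large $M$, whatever the rare scores are. Fatou's lemma gives (2). ∎

**Lemma 4.** *Let $\alpha<1/2$, and let $\xi,\xi'$ be independent standard normals. Define*

$$\pi(z,d)=P(|\xi'+d|\ge|z+d|),\qquad\Psi(g,\kappa,u)=P\{\pi(\xi,g+\kappa\xi)\le u\}.$$

*There are $c_1,C_1>0$, depending only on $\alpha$, such that*

$$\Psi(g,\kappa,u)\ge u+c_1\max(\kappa,0)-C_1\max(-\kappa,0)$$

*whenever $|g|\le1$, $-1/4\le\kappa\le1$ and $\alpha/2\le u\le\alpha$.*

*Proof.* Considering the two signs of $z+g+\kappa z$ gives $\pi(z,g+\kappa z)=\min\{F(z),2-F(z)\}$, where

$$F(z)=\bar\Phi(z)+\bar\Phi\big((1+2\kappa)z+2g\big).$$

The function $F$ decreases from $2$ to $0$, with strictly negative derivative. Hence $\Psi=\bar\Phi(z_+)+\Phi(z_-)$, where $F(z_+)=u$ and $F(z_-)=2-u$. Since $u<1/2$, we have $z_-<0<z_+$.

The derivative $\partial F/\partial\kappa$ has the sign of $-z$. Implicit differentiation gives $\partial z_+/\partial\kappa<0<\partial z_-/\partial\kappa$. So $\partial\Psi/\partial\kappa$ is positive and continuous on the stated compact set, and lies between two positive constants there. Finally, $\pi(\xi,g)$ is uniform on $[0,1]$, so $\Psi(g,0,u)=u$. ∎

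## B Proofs of theorems

*Proof of Theorem 1.* Write $*$ for the index $n+1$. Let $\mathbf X$ be the full $(n+1)\times p$ design, and put

$$G=\mathbf X^\top\mathbf X+hI,\qquad H=\mathbf XG^{-1}\mathbf X^\top.$$

Then $H^2\preceq H\prec I$ and $\operatorname{tr}H\le p$. Let $\boldsymbol\mu=(\mu(X_i))_i$, $\epsilon_i=Y_i-\mu(X_i)$ and $\rho=(I-H)\boldsymbol\mu$. Since

$$\|\rho\|^2\le\boldsymbol\mu^\top(I-H)\boldsymbol\mu=\min_\beta\{\|\boldsymbol\mu-\mathbf X\beta\|^2+h\|\beta\|^2\},$$

we have $E\|\rho\|\le B\sigma\sqrt{n+1}$.

Let $\hat\theta$ and $\hat\theta^+$ be the ridge estimators on $n$ and $n+1$ points. The normal equations give

$$\hat\theta^+-\hat\theta=G^{-1}X_*\,r,\qquad r=Y_*-X_*^\top\hat\theta=\epsilon_*+\frac{\rho_*-\zeta}{1-H_{**}},\qquad\zeta=\sum_{i\le n}H_{*i}\epsilon_i.$$

Exchangeability gives $EH_{**}\le p/(n+1)$. Also $E(\zeta^2\mid\mathbf X)\le\sigma^2H_{**}$. By Markov's inequality, the event $\mathcal A=\{H_{**}\le1/2,\ |\zeta|\le\sigma\}$ fails with probability at most $3p/(n+1)$. On $\mathcal A$,

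$$|r|\le|\epsilon_*|+2\sigma+2|\rho_*|.$$

Fix a coordinate $j$, and put $u_i=(G^{-1}X_i)_j$ for $i\le n+1$. Its selection status cannot change if $u_*=0$, so assume $u_*\ne0$. If the status changes, then $a$ or $-a$ lies between $\hat\theta_j$ and $\hat\theta_j^+$. On $\mathcal A$, the variable $W=\hat\theta_j^+-u_*\epsilon_*$ therefore lies within

$$2|u_*|(|\epsilon_*|+\sigma+|\rho_*|)\tag{3}$$

of one of these two points.

At most one index satisfies $u_i^2>\|u\|^2/2$, so this holds for $*$ with probability at most $1/(n+1)$. Suppose it does not hold. Given $\mathbf X$ and $\epsilon_*$, the variable $W$ is a constant plus $\sum_{i\le n}u_i\epsilon_i$, with independent summands.

We use the following result of Rogozin and Ball, as stated by Rudelson & Vershynin (2015, Theorem 1.2). If independent variables have densities bounded by $\Lambda$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2\Lambda$. It shows that the conditional density of $W$ is at most $2L/(\sigma\|u\|)$.

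Multiply this bound by the total length of the two intervals described by (3), and average over $\epsilon_*$. Given $\mathbf X$, the probability that $j$ changes status and $\mathcal A$ holds is then at most

$$16L\,\frac{|u_*|}{\|u\|}\left(2+\frac{|\rho_*|}\sigma\right).$$

Interpret this as zero when $u=0$. By exchangeability and Cauchy–Schwarz, its expectation is at most

$$\frac{16L}{n+1}\left(2\sqrt{n+1}+\frac{E\|\rho\|}\sigma\right)\le\frac{16L(2+B)}{\sqrt n}.$$

Summing over $j$ and adding the exceptional events gives

$$P\{S(D_n)\ne S(Z_1,\dots,Z_{n+1})\}\le\frac{4p}{n+1}+\frac{16L(2+B)p}{\sqrt n}.$$

The first bound of Lemma 1 finishes the proof. ∎

*Proof of Theorem 2.* Draw $2n$ independent observations $Z_i^{1},Z_i^{-1}$ and an independent uniform $w\in\{-1,1\}^n$. Use $(Z_i^{w_i})_{i\le n}$ as the training sample. Given the $2n$ observations, $\sum_i\varphi(Z_i^{w_i})$ is affine in $w$. Each of the $r$ polynomials therefore has degree at most $d$ in $w$.

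Flipping a uniformly chosen coordinate of $w$ replaces one observation by an independent copy. By Lemma 2 and a union bound, this changes the support with probability at most $6rd/\sqrt n$. Now apply the second bound of Lemma 1.

For threshold ridge regression, Cramer's rule gives $\hat\theta_j=\det G^{(j)}/\det G$. Here $G=G_{D_n}$, and $G^{(j)}$ is $G$ with column $j$ replaced by $\sum_iX_iY_i$. Since $\det G>0$, the support is determined by the $2p$ inequalities

$$\pm\det G^{(j)}-a\det G>0.$$

Each has degree at most $p$ in the sums $\sum_iX_iX_i^\top$ and $\sum_iX_iY_i$. Take $r=2p$ and $d=p$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1, since $4+48/\sqrt{2\pi}<24$.

For the lower bound, use Section 4 with

$$K=1,\qquad b=1,\qquad m=\min(p-1,\lfloor\sqrt n/2\rfloor),\qquad t=m\sqrt n.$$

We omit the block index. Constants $C$ depend only on $\alpha$, and $n$ is large.

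Outside an event of probability at most $C\eta$, the event $\mathcal E$ holds, $N\ge n/2$, and the test point is common. This follows from Markov's inequality for $N_{\rm rare}$ and from the bound $n^{-3}$ on the probability that a given rare type is absent. Condition on types with these three properties.

The block is active when $|\bar\epsilon|<n^{-1/2}$. This has probability at least $2\Phi(1/\sqrt2)-1>1/2$. In that case

$$\frac m{2\sqrt n}\le\kappa\le1.$$

Otherwise $\kappa=-1/(N+1)$.

Let $D_{\rm KS}$ be the supremum distance between $\Phi$ and the empirical distribution function of the $N$ centered noises $\epsilon_i-\bar\epsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality and $E|\bar\epsilon|\le N^{-1/2}$ give $ED_{\rm KS}\le C/\sqrt n$. By Lemma 3,

$$N_\ge\le N\{\pi(z,g+\kappa z)+2D_{\rm KS}\}.$$

The rejection event in (2) therefore holds whenever

$$\pi(z,g+\kappa z)\le\alpha-\tau,\qquad\text{where }\tau=2D_{\rm KS}+\frac{1+N_{\rm rare}}N.$$

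Given the training data, $\tau$, $g$ and $\kappa$ are fixed, and $z\sim N(-\bar\epsilon,1)$. This law is within total variation distance $|\bar\epsilon|$ of $N(0,1)$. By Lemma 4, the conditional probability of the last event is at least

$$\alpha+\frac{c_1m}{2\sqrt n}1\{\text{active}\}-C\left(\tau+|\bar\epsilon|+\frac1n\right).$$

Lemma 4 gives this when $\tau\le\alpha/2$. When $\tau>\alpha/2$, the expression is negative for a sufficiently large $C$, so the bound holds trivially.

Taking expectations and using (2),

$$\liminf_{M\to\infty}\Delta\ge\frac{c_1m}{4\sqrt n}-\frac C{\sqrt n}-\frac{Cm\log n}n.$$

For $p_0$ and $n_0$ large enough, the right side is at least $c_1m/(8\sqrt n)$. Also $m/\sqrt n\ge\frac14\min(1,p/\sqrt n)$. Choose $M$ large and rescale as in Section 4. ∎

*Proof of Theorem 4.* Use Section 4 with

$$K=\lfloor1/\alpha\rfloor+1,\qquad m=\min(\lfloor p_n/K\rfloor-1,\lfloor n^{2/3}\rfloor),\qquad\omega=m/\sqrt n,$$

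and take $b=\omega^{-1/3}$ and $t=n\omega^{1/3}$. Then $\omega\to\infty$, $b\to0$, $\eta\to0$ and $mb/t=\omega^{1/3}/\sqrt n$.

Each $\bar\epsilon_l$ is $O_P(n^{-1/2})$. So, with probability tending to one, $\mathcal E$ holds, every block is active, and the test point is common. Let $k$ be its block. Then

$$\kappa_k\ge\frac{n\omega^{1/3}-1}{n+1}\to\infty.$$

Since $z$ converges in law to $N(0,1)$, the limiting test score $|(1+\kappa_k)z+g_k|$ tends to infinity in probability.

Outside block $k$, each limiting common score is at most $|\epsilon_i|+\max_l|\bar\epsilon_l|+b$. Only $o_P(n)$ of these reach the test score. Since $N_k=n/K+o_P(n)$ and $N_{\rm rare}=o_P(n)$,

$$1+N_{\rm rare}+N_\ge\le n/K+o_P(n).$$

As $1/K<\alpha$, the right side of (2) tends to one.

By Lemma 3, the limiting error of the training fit at the test point is at most $|\bar\epsilon_k|+b=o_P(1)$ in absolute value. Choose $M=M_n$ large enough at each $n$, and rescale as in Section 4. Both conclusions follow. ∎

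*Proof of Theorem 5.* Let $K=\lceil2/\alpha\rceil$. Take $X$ uniform on $\{Me_1,\dots,Me_K\}$, with

$$\beta_k=a\left(1+\frac1{2n}\right)\quad(k\le K)$$

and all other coefficients zero. Fix $\sigma$ large enough for C3, and let $M\to\infty$ with the types and noises held fixed.

Suppose the test point has type $k$, which occurs $N_k$ times in training. With its response replaced by zero, the $k$-th ridge coefficient tends to

$$\beta_k\frac{N_k}{N_k+1}\le a\,\frac{n+1/2}{n+1}<a.$$

The coefficient of every other observed type tends to $\beta_l>a$. For large $M$, coordinate $k$ is therefore dropped and the other observed coordinates are kept.

The Gram matrix is diagonal, so the frozen refit predicts zero at type $k$. Scores of that type tend to infinity, while all other scores stay bounded. Hence the test point is eventually rejected whenever $N_k+1\le\alpha(n+1)$.

For $n\ge4/\alpha$, this inequality holds if $N_k\le3\alpha n/4$. The count $N_k$ is binomial with mean at most $\alpha n/2$, so Chernoff's bound gives

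$$P(N_k>3\alpha n/4)\le e^{-\alpha n/24}.$$

Fatou's lemma completes the proof. ∎
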